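# Curvature Sets the Neuron Cost of Hyperbolic Population Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2026) measure the distance between two stimuli by the negative logarithm of the overlap of their population responses, and argue that single-field place cells make this distance hyperbolic. We ask how few neurons can reproduce a prescribed hyperbolic distance on all pairs of stimuli, up to a fixed additive error. First, we give an arena $[0,L]^D$ the geometry of a horosphere in curvature $\kappa$, and allow each neuron $K$ freely chosen Gaussian fields. We determine the minimum number of neurons up to constant factors, for all $L$ and $K$. There is a transition at $|\kappa|=16/D^2$. Multiple fields save a polynomial factor above it, a logarithmic factor at it, and at most a constant factor below it. Next, for every $n$-point tree metric, we show that the minimum equals the largest participation ratio of the target overlaps, up to a factor $O(\log n)$. The construction extends, with larger error and overhead, to all finite Gromov hyperbolic metrics. The same characterization fails for Hamming cubes.

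## 1. Introduction

Recordings from the hippocampus suggest that its representation of space is hyperbolic (Zhang et al., 2023). Wu et al. (2026) propose a tuning-curve model of this phenomenon. They cover an arena $[0,L]^D$ with on the order of $L^D$ neurons, each with one Gaussian place field, and study the four-point condition on random quadruples of stimuli.

In large environments, however, place cells have several fields (Rich et al., 2014; Eliav et al., 2021). Wu et al. leave this case open. They suggest that for $N$ neurons with $K$ fields each, the controlling quantity is $NK$, which should grow like the volume of the arena (their Appendix E.2.1). This raises three questions: **(i)** how far multiple fields can reduce the number of neurons, **(ii)** what determines that number for a general hyperbolic geometry, and **(iii)** whether the answer depends on hyperbolicity.

For **(i)**, we prove a lower bound and give a matching construction when the arena is represented as a horosphere. Write $\gamma=2/\sqrt{|\kappa|}$. If $\gamma<D/2$, the best codes obey
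$$N\,K^{(D-2\gamma)/(D-\gamma)}\asymp L^D$$
until $N$ reaches order $L^{2\gamma}$. No tuning curves of any shape can go lower. If $\gamma=D/2$ the saving is logarithmic, and if $\gamma>D/2$ order $L^D$ neurons are always necessary. Our codes satisfy the four-point condition on every quadruple, with a constant independent of $L$.

For **(ii)**, we consider the participation ratio, a standard measure of the dimension of neural activity and an elementary lower bound on $N$. We show that its maximum over stimulus distributions is attained, up to a logarithm, on every finite tree metric. The rates are nonnegative, and even exponentially small overlaps are reproduced with small relative error. We extend the construction, with explicit losses, to finite Gromov hyperbolic metrics.

For **(iii)**, we exhibit Hamming cubes that need at least a constant times the $3/2$ power of their participation ratio.

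**Organization.** Section 2 defines the model and Section 3 the geometry. Section 4 states the results, and Section 5 discusses them. Limitations, notation and related works are in Appendices A–C. Appendices D and E contain the full proofs.

## 2. Population Codes

### 2.1. Tuning Curves

A *code* with $N$ neurons on a stimulus set $X$ is a map $\lambda=(\lambda_1,\dots,\lambda_N):X\to[0,\infty)^N$. A *$K$-field code* on $\mathcal S=[0,L]^D$ has the form of Equation (2.1) of Wu et al.:
$$\lambda_i(s)=\sum_{k=1}^K\lambda_{ik}\exp\Big(-\frac{|s-s_{ik}|^2}{2\sigma_{ik}^2}\Big),\qquad \lambda_{ik}\ge0,\quad \sigma_{ik}>0,\quad s_{ik}\in\mathbb R^D .$$
The induced distance is $d_\lambda(x,y)=-\ln\langle\lambda(x),\lambda(y)\rangle$. The additive constant in their definition can be absorbed by rescaling $\lambda$.

### 2.2. From Overlaps to Neuron Counts

The four-point condition alone gives no lower bound on $N$, because a single neuron satisfies it exactly (Wu et al., Appendix E.2). We therefore ask the code to reproduce a given geometry.

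**Definition 2.1.** A code *realizes $d$ with error $\varepsilon$* if $|d_\lambda(x,y)-d(x,y)|\le\varepsilon$ for all $x,y\in X$, including $x=y$. The least number of neurons in such a code is $N_\varepsilon(X)$.

**Definition 2.2.** Let $X$ be finite and let $d$ be symmetric and nonnegative, with $d(x,x)=0$. The *maximal participation ratio* is
$$P(X)=\max_p\Big(\sum_{x,y}p_xp_y\,e^{-2d(x,y)}\Big)^{-1},$$
where $p$ ranges over probability distributions on $X$.

The following trace bound is classical (Welch, 1974; Alon, 2009).

**Proposition 2.3.** $N_\varepsilon(X)\ge e^{-4\varepsilon}P(X)$, even if negative rates are allowed.

*Proof.* Let $\Sigma=\sum_xp_x\lambda(x)\lambda(x)^\top$. Then $\operatorname{tr}\Sigma\ge e^{-\varepsilon}$ and $\operatorname{tr}\Sigma^2\le e^{2\varepsilon}\sum p_xp_ye^{-2d(x,y)}$. Cauchy–Schwarz gives $N\ge(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. ∎

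## 3. Preliminaries on Hyperbolic Geometry

**Four-point condition.** A distance is *$\delta$-hyperbolic* (Gromov, 1987) if all quadruples satisfy
$$d(x,z)+d(y,w)\le\max\{d(x,y)+d(z,w),\ d(y,z)+d(x,w)\}+2\delta .$$
For a base point $o$, write $|x|=d(o,x)$ and $(x|y)=\frac12(|x|+|y|-d(x,y))$. The condition gives $(x|z)\ge\min\{(x|y),(y|z)\}-\delta$. Finite $0$-hyperbolic metrics are exactly the *tree metrics*, that is, subsets of weighted trees. Hyperbolic space $\mathbb H^m_\kappa$ is $O(|\kappa|^{-1/2})$-hyperbolic.

**The arena as a horosphere.** Put $\gamma=2/\sqrt{|\kappa|}$ and $r=|s-s'|$. In the upper half-space model of $\mathbb H^{D+1}_\kappa$, the points $(s,1)$ and $(s',1)$ are at distance $\gamma\operatorname{arsinh}(r/2)$. This differs by at most $\frac\gamma2\ln2$ from our target
$$d_\kappa(s,s')=-\ln F(r),\qquad F(r)=(1+r^2)^{-\gamma/2}.$$
Thus $d_\kappa$ treats all locations and directions alike, and it asks overlaps to decay as a power of physical distance. A code that realizes it with error $\varepsilon$ is $O(\gamma+\varepsilon)$-hyperbolic for every $L$, while its diameter grows like $\gamma\ln L$.

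## 4. The Neuron Cost of Hyperbolic Geometry

### 4.1. Multi-Field Place Codes

Let $N_\varepsilon(L,K)$ be the least number of neurons in a $K$-field code that realizes $d_\kappa$ on $[0,L]^D$ with error $\varepsilon$.

**Theorem 4.1.** Fix $D\ge1$, $\kappa<0$ and $\varepsilon>0$. For all $L\ge2$ and all integers $K\ge1$,
$$N_\varepsilon(L,K)\asymp\begin{cases}\max\big\{L^{2\gamma},\ L^DK^{-(D-2\gamma)/(D-\gamma)}\big\},&|\kappa|>16/D^2,\\[2pt] L^D/\ln(1+\min\{K,L\}),&|\kappa|=16/D^2,\\[2pt] L^D,&|\kappa|<16/D^2,\end{cases}$$
with constants depending only on $D,\kappa,\varepsilon$. The lower bounds obtained as $K\to\infty$, namely $L^{2\gamma}$, $L^D/\ln L$ and $L^D$, hold for arbitrary real-valued tuning curves.

*Proof Sketch.* Fields of bounded width must carry a fixed share of the squared activity. One neuron cannot fire strongly at two distant places, since their overlap is small. Its strong fields therefore lie in one region, where a local trace bound applies, and its weak fields contribute at most in proportion to $K$. Balancing the two contributions gives the lower bound.

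For the construction, we start from a multiscale single-field code and merge fields into neurons using polynomials over a finite field. Merging adds spurious overlap, which we keep below a small multiple of $F$. At the critical curvature, we spread this overlap over logarithmically many length scales. See Appendices E.1 and E.2. ∎

**Remark 4.2.** Take a planar arena. At $\kappa=-16$, single-field codes need $\Theta(L^2)$ neurons, whereas $\Theta(L)$ suffice once $K\ge L^{3/2}$. At $\kappa=-4$ the best possible count is $\Theta(L^2/\ln L)$. At $\kappa=-1$ it is $\Theta(L^2)$.

### 4.2. General Hyperbolic Geometries

The three limiting bounds in Theorem 4.1 all come from Proposition 2.3. That proposition is nearly sharp on every tree, however irregular.

**Theorem 4.3.** For every $n$-point tree metric $X$ and every $0<\varepsilon\le1$,
$$e^{-4\varepsilon}P(X)\le N_\varepsilon(X)\le\big\lceil3456\,\varepsilon^{-2}P(X)\ln(2n)\big\rceil .$$

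*Proof Sketch.* The distribution attaining $P(X)$ decomposes it into a sum over vertices. We attach pools of random multi-field neurons to the vertices, with sizes controlled by this decomposition, so that the expected overlaps are exactly $e^{-d}$. No single neuron exceeds $e^{-d}$ on any pair. Sampling therefore preserves all overlaps in relative terms. See Appendix E.3. ∎

**Remark 4.4.** The logarithm cannot be removed. If all nonzero distances equal $1$, then $P(X)\le e^2$. For $\varepsilon\le1/4$, the responses are bounded and uniformly separated, so a volume comparison gives $N=\Omega(\ln n)$.

**Theorem 4.5.** There is an absolute constant $C$ with the following property. Let $X$ be a metric space with $n\ge2$ points, and suppose that either

- (a) $X$ is $\delta$-hyperbolic and $a=C\delta\ln\ln(3n)$, or
- (b) $X\subset\mathbb H^m_\kappa$ with $m\ge2$, and $a=C|\kappa|^{-1/2}\ln m$.

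Then
$$e^{-4(a+2)}P(X)\le N_{a+2}(X)\le Ce^{5a}P(X)\ln(2n).$$

The proof is in Appendix E.4. For fixed $\delta$, the two bounds in (a) differ by a polylogarithmic factor. For fixed $m$ and $\kappa$, case (b) has constant error and a gap of $O(\ln n)$.

### 4.3. A Non-Hyperbolic Counterexample

**Proposition 4.6.** For an integer $r\ge1$, let $X=\{0,1\}^{r^3}$, with Hamming distance divided by $r^2$. Some code realizes $X$ exactly, and $P(X)\le e^r$. However, $N_\varepsilon(X)\ge e^{3r/2-4\varepsilon-5}$ for every $\varepsilon\ge0$.

The proof is in Appendix E.5. Since $\ln n\le r^3$, no bound of the form $P(X)\operatorname{polylog}n$ holds at fixed error for all realizable metrics.

## 5. Discussion

**Neurons and Fields.** Theorem 4.1 shows that $NK\gtrsim L^D$ is necessary for realizing the horosphere, in agreement with the suggestion of Wu et al. It is not sufficient: a budget $NK=O(L^D)$ forces $K=O(1)$. Neurons and fields are never exchanged at par, and the curvature sets the rate of exchange.

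**Dimension and Population Size.** The participation ratio is usually read as a summary of recorded activity (Gao et al., 2017). For tree geometries, Theorem 4.3 turns its maximum into a sufficient population size, up to a logarithm.

**Future Directions.** We do not know whether Theorem 4.5(b) holds with arbitrarily small error and no dependence on $m$. It would also be useful to find a learning rule that attains Theorem 4.1.

# Supplementary Materials

## A. Limitations

Our results concern noiseless firing rates and the readout $d_\lambda$, which fixes the unit in which curvature is measured. Centers, widths and amplitudes are optimized freely. We therefore address the $NK$ suggestion for the best codes under Definition 2.1, and not for independently placed fields under the four-point condition alone. Constants are not optimized, and we report no simulations.

## B. Table of Notations

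| Symbol | Description |
|---|---|
| $N,\ K$ | Number of neurons; maximum number of fields per neuron |
| $\mathcal S=[0,L]^D$ | Arena |
| $\kappa,\ \gamma$ | Curvature; decay exponent $2/\sqrt{-\kappa}$ |
| $F(r)$ | Target overlap $(1+r^2)^{-\gamma/2}$ |
| $X,\ n$ | Finite stimulus set; its size |
| $P(X)$ | Maximal participation ratio |

## C. Related Works

**Place Codes.** The closest work is Wu et al. (2026), whose model and readout we use. We do not rely on their Theorem 4.2. Its proof conditions on some field having width at least $cL$, which for exponential widths of mean $\beta$ has probability at most $Ne^{-cL/\beta}$. Eliav et al. (2021) and Dietrich et al. (2024) compare multi-field and single-field codes by decoding accuracy, without prescribing the population geometry.

**Dimension Reduction.** General bounds for approximating inner products and kernel matrices control additive error with signed coordinates (Alon & Klartag, 2017; Budzinskiy, 2024). To obtain relative error this way, one must resolve the smallest overlap. On the integer points of the arena, this gives $O(\min\{L^D,L^{2\gamma}\ln L\})$ coordinates. Theorem 4.1 improves that count by a factor $\ln L$ when $\gamma\le D/2$, uses nonnegative rates, and determines the dependence on $K$.

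On trees, at fixed error, the additive approach gives $O(\min\{n,e^{2\operatorname{diam}X}\ln n\})$ coordinates. The quantity $P(X)$ is at most $\min\{n,e^{2\operatorname{diam}X}\}$, and it can stay bounded while both terms grow. De Sa et al. (2018) study the dimension and precision of coordinates in hyperbolic space, which are different resources.

**Sources of the Tools.** The quantity $P(X)$ is the maximum diversity of the metric $2d$ (Leinster & Meckes, 2016), studied on trees by Bouafia (2026). Its decomposition over vertices is standard potential theory on trees (Lyons, 1992). The samplers of Appendix D are close to the convex relaxation of completely positive rank of Fawzi & Parrilo (2016). The polynomial set system is due to Kautz & Singleton (1964); see also DeVore (2007). Passing from random ultrametrics to random trees in hyperbolic spaces is a known idea (see Gartland, 2024).

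## D. Technical Tools

We use four published results.

- **Chernoff.** If $Z$ is a sum of independent $[0,1]$-valued variables and $0<t\le1$, then $\Pr[|Z-\mathbb EZ|>t\,\mathbb EZ]\le2e^{-t^2\mathbb EZ/3}$.
- **McDiarmid (1989).** If $h$ is $1$-Lipschitz on the uniform Hamming cube $\{0,1\}^m$, then each event $\pm(h-\mathbb Eh)\ge t$ has probability at most $e^{-2t^2/m}$, for $t\ge0$.
- **Frink (1937).** Suppose $q\ge0$ is symmetric, vanishes exactly on the diagonal, and satisfies $q(x,z)\le2\max\{q(x,y),q(y,z)\}$. Then some metric $\rho$ satisfies $q\le\rho\le4q$.
- **Fakcharoenphol et al. (2004).** Every $n$-point metric $\rho$ admits a random ultrametric $u\ge\rho$ with $\mathbb Eu(x,y)\le C\ln(2n)\rho(x,y)$, where $C$ is absolute.

**Lemma D.1.** There are weights $\nu_x\ge0$ such that
$$\sum_y\nu_ye^{-2d(x,y)}\ge1\quad\text{for all }x,\qquad\sum_{x,y}\nu_x\nu_ye^{-2d(x,y)}=P(X).$$

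*Proof.* Let $Z=(e^{-2d(x,y)})$, and let the distribution $p$ minimize $p^\top Zp$. Differentiating toward the point mass at $x$ gives $(Zp)_x\ge p^\top Zp=1/P(X)$. Take $\nu=P(X)p$. ∎

A *sampler of mass $W$* for $G:X\times X\to(0,\infty)$ is a random function $f:X\to[0,\infty)$ such that, for all $x,y$,
$$f(x)f(y)\le G(x,y)\ \text{ always},\qquad W\,\mathbb E[f(x)f(y)]=G(x,y).$$
The mass can be increased at will by returning $f=0$ with a suitable probability.

**Lemma D.2.** Suppose $G$ has a sampler of mass $W$, and let $0<\varepsilon\le1$. Then some code with $N=\lceil24W\varepsilon^{-2}\ln(2n)\rceil$ neurons realizes $-\ln G$ with error $\varepsilon$.

*Proof.* Take independent copies $f_i$ and set $\lambda_i=\sqrt{W/N}f_i$. Apply the Chernoff bound to $\sum_if_i(x)f_i(y)/G(x,y)$, whose mean is $N/W$. The ratio $\langle\lambda(x),\lambda(y)\rangle/G(x,y)$ leaves $[1-\varepsilon/2,1+\varepsilon/2]\subset[e^{-\varepsilon},e^\varepsilon]$ with probability at most $2(2n)^{-2}$. A union bound over the $n^2$ pairs completes the proof. ∎

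## E. Proofs of Main Text Results

In E.1 and E.2, implied constants depend only on $D,\gamma,\varepsilon$. For $\ell\ge1$, define
$$V(\ell)=\int_{|z|\le\ell}F(|z|)^2\,dz\asymp\begin{cases}\ell^{D-2\gamma},&\gamma<D/2,\\ \ln(1+\ell),&\gamma=D/2,\\ 1,&\gamma>D/2.\end{cases}$$
Set $\ell=\min\{L,K^{1/(D-\gamma)}\}$ if $\gamma\le D/2$, and $\ell=L$ otherwise. The estimate in Theorem 4.1 is then
$$N_\varepsilon(L,K)\asymp L^D/V(\ell).$$

### E.1. Proof of Theorem 4.1: Lower Bound

**Step 1: arbitrary tuning curves.** The arena contains at least $L^D$ integer points. For each such point $x$, the sum of $F(|x-y|)^2$ over all of them is $O(V(L))$. Proposition 2.3 with uniform $p$ gives $N\gtrsim L^D/V(L)$.

This proves the last sentence of the theorem and the case $\ell=L$. From now on, assume $\gamma\le D/2$ and $K=\ell^{D-\gamma}$.

**Step 2: narrow fields carry a fixed share.** Fix $h\ge1$ with $e^{1+\varepsilon}F(2h)\le e^{-\varepsilon}/4$. We may assume $L\ge4h$, since otherwise $N\ge1$ suffices. Write $\lambda_i=u_i+v_i$, where $u_i$ collects the fields of width less than $h$.

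A field $g$ of width $\sigma\ge h$ satisfies
$$g(s+he_1)\,g(s-he_1)=e^{-h^2/\sigma^2}g(s)^2\ge g(s)^2/e .$$
By Cauchy–Schwarz, $v_i(s+he_1)v_i(s-he_1)\ge v_i(s)^2/e$ as well. Whenever $s\pm he_1\in\mathcal S$, it follows that
$$\|v(s)\|^2\le e\,\langle\lambda(s+he_1),\lambda(s-he_1)\rangle\le e^{-\varepsilon}/4 .$$
Since $\|\lambda(s)\|^2\ge e^{-\varepsilon}$, the triangle inequality gives $\|u(s)\|^2\ge e^{-\varepsilon}/4$ on at least half of the arena. Hence
$$\sum_i\int_{\mathcal S}u_i^2\gtrsim L^D.\tag{E.1}$$

**Step 3: strong activity is local.** Let $H_i=\{s\in\mathcal S:\lambda_i(s)>\ell^{-\gamma/2}\}$. If $s,s'\in H_i$, nonnegativity gives $\ell^{-\gamma}<e^\varepsilon F(|s-s'|)$. Thus $|s-s'|\le e^{\varepsilon/\gamma}\ell$.

Let $\Omega_i$ be the set of points of $\mathcal S$ within distance $\ell$ of $H_i$, which is empty if $H_i$ is. Its diameter is at most $C\ell$. Using nonnegativity again,
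$$\sum_i\Big(\int_{\Omega_i}\lambda_i^2\Big)^2\le\iint_{\substack{s,s'\in\mathcal S\\|s-s'|\le C\ell}}\langle\lambda(s),\lambda(s')\rangle^2\,ds\,ds'\lesssim L^DV(\ell).$$
Therefore
$$\sum_i\int_{\Omega_i}u_i^2\lesssim\sqrt{NL^DV(\ell)}.\tag{E.2}$$

**Step 4: weak activity is limited by $K$.** Let $g$ be a field of $u_i$, and let $p$ be the point of $\mathcal S$ nearest to its center. By convexity of $\mathcal S$,
$$g(s)\le g(p)\,e^{-|s-p|^2/(2h^2)}\qquad(s\in\mathcal S).$$
If $p\notin H_i$, then $g(p)\le\ell^{-\gamma/2}$. If $p\in H_i$, then $g(p)\le e^{\varepsilon/2}$, and $|s-p|\ge\ell$ outside $\Omega_i$. In both cases $\int_{\mathcal S\setminus\Omega_i}g\lesssim\ell^{-\gamma/2}$.

There are at most $K$ such fields, and $u_i\le\ell^{-\gamma/2}$ on $\mathcal S\setminus\Omega_i$. So
$$\int_{\mathcal S\setminus\Omega_i}u_i^2\lesssim K\ell^{-\gamma}=\ell^{D-2\gamma}\lesssim V(\ell).\tag{E.3}$$

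Combining (E.1)–(E.3) gives $L^D\lesssim\sqrt{NL^DV(\ell)}+NV(\ell)$. Hence $N\gtrsim L^D/V(\ell)$. ∎

### E.2. Proof of Theorem 4.1: Construction

Write $r=|s-s'|$. We first discretize the standard representation of $F$ as a mixture of Gaussians.

**Lemma E.1 (Single-field code).** There are a constant $C_0\ge1$ and families $\mathcal G_j$ of Gaussian fields, $0\le j\le\log_2L$, with the following properties.

1. On $\mathcal S\times\mathcal S$, we have $e^{-\varepsilon/2}F(r)\le\sum_j\sum_{g\in\mathcal G_j}g(s)g(s')\le e^{\varepsilon/2}F(r)$.
2. Fields in $\mathcal G_j$ have width at most $C_02^j$, amplitude at most $C_02^{-\gamma j/2}$, and center in $[-C_0L,C_0L]^D$.
3. Every cube of side $2^j$ contains the centers of at most $C_0$ fields of $\mathcal G_j$.

*Proof.* We have
$$F(r)=\frac1{\Gamma(\gamma/2)}\int_0^\infty e^{-\tau(1+r^2)}\tau^{\gamma/2-1}d\tau .$$
For small $c>0$, let $t$ range over the integer powers of $1+c$ in $[c/L^2,1/c]$. Put
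$$w_t=\frac{e^{-t}}{\Gamma(\gamma/2)}\int_t^{(1+c)t}\tau^{\gamma/2-1}d\tau\lesssim t^{\gamma/2}.$$
The intervals $[t,(1+c)t]$ cover $[2c/L^2,1/c]$, and $\tau/(1+c)\le t\le\tau$ on each. Since $1\le1+r^2\le(1+D)L^2$, a change of variables gives
$$\frac1{\Gamma(\gamma/2)}\int_{2c(1+D)}^{1/c}e^{-u}u^{\gamma/2-1}du\ \le\ \frac{\sum_tw_te^{-tr^2}}{F(r)}\ \le\ (1+c)^{\gamma/2}.$$
Both bounds tend to $1$ as $c\to0$.

For each $t$, and each $x\in ct^{-1/2}\mathbb Z^D$ within distance $t^{-1/2}/c$ of $\mathcal S$, take the field
$$g_{t,x}(s)=\big(w_tc^D(4/\pi)^{D/2}\big)^{1/2}e^{-2t|s-x|^2}.$$
With $\bar s=(s+s')/2\in\mathcal S$, the parallelogram identity gives
$$\sum_xg_{t,x}(s)g_{t,x}(s')=w_te^{-tr^2}\cdot c^D\sum_x(4/\pi)^{D/2}e^{-4t|x-\bar s|^2}.$$
The last factor is a Riemann sum of mesh $c$ for the probability density $(4/\pi)^{D/2}e^{-4|z|^2}$. It includes all mesh points with $|z|\le1/c$, so it tends to $1$ uniformly in $t,\bar s,L$. Fix $c$ small enough that property 1 holds.

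Assign $g_{t,x}$ to the integer level $j\in[0,\log_2L]$ nearest to $\log_2t^{-1/2}$. Then $t^{-1/2}\asymp2^j$, and each level receives $O(1)$ values of $t$. Properties 2 and 3 follow. ∎

In particular $|\mathcal G_j|\lesssim(L/2^j)^D$. Using one neuron per field gives $N_\varepsilon(L,1)\lesssim L^D$. This settles the case $\gamma>D/2$, and also the case of bounded $\ell$.

**Lemma E.2 (Merging).** Let $j\le k\le\log_2L$ be nonnegative integers and let $0<\omega\le1$. Let $q$ be a prime and $b\ge1$ an integer with $q^b\ge C_02^{D(k-j)}$. There are $O(q^2(L/2^k)^D)$ neurons, each with at most $\lceil C_02^{D(k-j)}/q\rceil$ fields, whose overlap equals
$$\omega\sum_{g\in\mathcal G_j}g(s)g(s')+E(s,s'),\qquad0\le E(s,s')\lesssim\frac{\omega b}{q}\,2^{-\gamma j}\Big(1+\frac r{2^k}\Big)^{-\gamma-1}.$$

*Proof.* Group the fields of $\mathcal G_j$ by the dyadic cube of side $2^k$ containing their center. There are $O((L/2^k)^D)$ nonempty groups, each of size at most $C_02^{D(k-j)}$.

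Within a group, give the fields distinct polynomials $p_g\in\mathbb F_q[T]$ of degree less than $b$, using as few cosets of the constant polynomials as possible. For each group and each $(u,v)\in\mathbb F_q^2$, form the neuron
$$\sqrt{\omega/q}\sum_{g:\ p_g(u)=v}g .$$
Each coset contributes at most one field to this neuron, which gives the bound on the number of fields.

Each field appears in exactly $q$ neurons, and two distinct fields of one group share fewer than $b$ neurons. The overlap thus has the stated main term, and
$$0\le E(s,s')\le\frac{\omega b}q\sum_{g,g'\text{ in one group}}g(s)g'(s').$$
For centers $x_g,x_{g'}$ in one group,
$$1+\frac r{2^k}\le(1+\sqrt D)\Big(1+\frac{|s-x_g|}{2^j}\Big)\Big(1+\frac{|s'-x_{g'}|}{2^j}\Big).$$
Properties 2 and 3 give $\sum_{g\in\mathcal G_j}g(s)(1+|s-x_g|/2^j)^{\gamma+1}\lesssim2^{-\gamma j/2}$. Applying this at $s$ and at $s'$ proves the bound on $E$. ∎

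**Choice of parameters.** Let $\gamma\le D/2$, and assume that $\ell$ exceeds a large constant. We choose an integer $M$, a set $J$ of scales, and the levels to be merged as follows.

| Case | $M$ | $J$ | Merged levels |
|---|---|---|---|
| $\gamma<D/2$ | $\lfloor\log_2\ell\rfloor$ | $\{M\}$ | $j<M$ |
| $\gamma=D/2$ | $\lfloor\frac12\log_2\ell\rfloor$ | $\{k\in\mathbb Z:M/2<k\le M\}$ | $j<M/2$ |

Put $\omega=1/|J|$ and $b=\lceil8D/\gamma\rceil$. Let $\Lambda\ge C_0$ be a constant fixed below. For each merged level $j$ and each $k\in J$, set
$$Q_{jk}=\Lambda\omega2^{\gamma(k-j/2)}.$$
For large $M$ we have $Q_{jk}\ge2^{\gamma k/2}/M\ge2^{\gamma k/4}$. Bertrand's postulate gives a prime $q\in[Q_{jk},2Q_{jk}]$, and $q^b\ge2^{2Dk}\ge C_02^{Dk}$.

Apply Lemma E.2 to every such pair $(j,k)$, and keep one neuron for each field of an unmerged level. Since $\omega|J|=1$, the main terms add up to the overlap in Lemma E.1.

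**Error.** The extra terms are nonnegative. Their sum is at most a constant times
$$\frac1\Lambda\sum_{j\ge0}2^{-\gamma j/2}\sum_{k\ge0}\frac{2^k}{(2^k+r)^{\gamma+1}}\lesssim\frac{F(r)}\Lambda .$$
Choose $\Lambda$ so that their sum is at most $(e^\varepsilon-e^{\varepsilon/2})F(r)$. The code then has error $\varepsilon$.

**Fields.** Each merged neuron has at most $\lceil\omega^{-1}2^{(D-\gamma)M}\rceil$ fields. In the first case $\omega=1$ and $2^M\le\ell$. In the second, $\omega^{-1}\le M\le2^{(D-\gamma)M}$ for large $M$, and $2^{2M}\le\ell$. In both cases the number of fields is at most $\lceil\ell^{D-\gamma}\rceil\le K$.

**Neurons.** The merged levels use at most a constant times
$$\sum_{j,k}Q_{jk}^2(L/2^k)^D\lesssim L^D\omega^2\sum_{k\in J}2^{-(D-2\gamma)k}$$
neurons. This is $O(L^D/\ell^{D-2\gamma})$ in the first case and $O(L^D/M)$ in the second. The unmerged levels use $O(L^D2^{-DM})$ and $O(L^D2^{-DM/2})$ neurons, respectively. In both cases the total is $O(L^D/V(\ell))$. ∎

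### E.3. Proof of Theorem 4.3

By Proposition 2.3 and Lemma D.2, it suffices to prove the following.

**Lemma E.3.** On a finite tree metric $X$, the kernel $e^{-d}$ has a sampler of mass $144P(X)$.

The lemma also holds for tree pseudometrics, by identifying points at distance zero.

*Proof.* Root the tree at a point $o\in X$. Write $v\preceq x$ if $v$ lies on the path from $o$ to $x$, and write $x\wedge y$ for the last common ancestor. Keep only the vertices $x\wedge y$ with $x,y\in X$. Every vertex then has a descendant in $X$, possibly itself. Every vertex outside $X$ has at least two children.

Let $v^-$ be the parent of $v$. All cumulative quantities below are $0$ at $o^-$, including $A_{o^-}$. Define
$$A_v=e^{2d(o,v)},\qquad a_v=A_v-A_{v^-},\qquad c_v=A_v^2-A_{v^-}^2 .$$
Then $0<a_vA_v\le c_v\le2a_vA_v$, and
$$e^{-d(x,y)}=\frac{A_{x\wedge y}}{\sqrt{A_xA_y}},\qquad e^{-2d(x,y)}=\frac1{A_xA_y}\sum_{v\preceq x\wedge y}c_v.\tag{E.4}$$
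Take $\nu$ from Lemma D.1, and put $\mu_v=\sum_{x\succeq v}\nu_x/A_x$ and $P=P(X)$. That lemma becomes
$$\sum_{v\preceq x}c_v\mu_v\ge A_x\quad(x\in X),\qquad\sum_vc_v\mu_v^2=P.\tag{E.5}$$

**Step 1: active vertices.** Call $v$ *active* if $A_v\mu_v\ge1/4$. Set $b_v=4c_v\mu_v$ for active $v$, and $b_v=0$ otherwise. Let $B(z)=\sum_{v\preceq z}b_v$.

Active vertices have $b_v\ge a_v$. Inactive ones have $c_v\mu_v\le a_v/2$, so they contribute at most $A_x/2$ to the first sum in (E.5). Hence
$$B(x)\ge2A_x\qquad(x\in X).$$

**Step 2: deficient vertices.** Call $z$ *deficient* if $B(z)<A_z$. We claim that the number $t$ of deficient vertices is at most $16P$.

Deficient vertices lie outside $X$, so together they have at least $2t$ children. Call such a child *terminal* if its subtree, including itself, contains no deficient vertex. Map each nonterminal child to a $\preceq$-minimal deficient vertex in its subtree. This map is injective, because the child's parent is the nearest deficient proper ancestor of the image. So at least $t$ children are terminal, and their subtrees are disjoint.

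Consider a terminal child of a deficient vertex $z$, and a point $x\in X$ in its subtree. Then
$$4\sum_{z\prec v\preceq x}c_v\mu_v\ge B(x)-B(z)\ge A_x,\qquad\sum_{z\prec v\preceq x}c_v\le A_x^2 .$$
Cauchy–Schwarz gives $\sum_{z\prec v\preceq x}c_v\mu_v^2\ge1/16$. Summing over the disjoint subtrees and using (E.5) proves the claim.

**Step 3: pool sizes.** Let $U$ be the set of vertices that are active or deficient. For $v\in U$, set
$$\theta_v=\frac{a_v}{a_v+b_v},\qquad w_v=\frac{(a_v+b_v)^2}{a_vA_v}.$$
These satisfy
$$w_vA_v\theta_v^2=a_v,\qquad w_vA_v\theta_v(1-\theta_v)=b_v.\tag{E.6}$$
For active $v$ we have $w_v\le4b_v^2/(a_vA_v)\le128c_v\mu_v^2$. For the other $v\in U$ we have $w_v\le1$. Thus $W=\sum_{v\in U}w_v\le144P$.

Define $R(z)=\sum_{v\preceq z,\ v\notin U}a_v$, which is nondecreasing along paths from the root. By induction, $R(z)\le B(z)$ for all $z$. Indeed, if $z\in U$, then $R(z)=R(z^-)\le B(z^-)\le B(z)$. If $z\notin U$, then $z$ is not deficient, so $R(z)\le A_z\le B(z)$.

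**Step 4: random neurons.** For $v\in U$, we define a random function $\xi_v$ on $\{x\in X:x\succeq v\}$, with values in $[0,1]$. If $b_v=0$, let $\xi_v=1$.

Otherwise, draw $\tau$ uniformly from the interval $I_v=(B(v^-),B(v)]$, which has length $b_v$. Among the points with $R(x)\ge\tau$, the relation $R(x\wedge y)\ge\tau$ is an equivalence relation. Give each class an independent Bernoulli$(\theta_v)$ value, and give the remaining points the constant value $\theta_v$. For all $x,y\succeq v$, including $x=y$,
$$\mathbb E[\xi_v(x)\xi_v(y)]=\theta_v^2+\theta_v(1-\theta_v)\Pr[\tau\le R(x\wedge y)].$$

Let $f_v(x)=e^{-d(v,x)}\xi_v(x)=\sqrt{A_v/A_x}\,\xi_v(x)$ for $x\succeq v$, and $f_v(x)=0$ elsewhere. The triangle inequality gives $f_v(x)f_v(y)\le e^{-d(x,y)}$.

Let $z=x\wedge y$. The intervals $I_v$ with $v\preceq z$ partition $(0,B(z)]$, where $I_v$ is empty if $b_v=0$. By (E.6) and $R(z)\le B(z)$,
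$$\begin{aligned}\sqrt{A_xA_y}\sum_{v\in U}w_v\,\mathbb E[f_v(x)f_v(y)]&=\sum_{v\in U,\ v\preceq z}\Big(a_v+\big|I_v\cap(0,R(z)]\big|\Big)\\&=\big(A_z-R(z)\big)+R(z)=A_z .\end{aligned}$$
By (E.4), choosing $v$ with probability $w_v/W$ and returning $f_v$ gives a sampler of mass $W$ for $e^{-d}$. ∎

### E.4. Proof of Theorem 4.5

**Lemma E.4.** In both cases of Theorem 4.5, there is a random tree pseudometric $d_T\ge d$ on $X$ such that $\Pr[d_T(x,y)\le d(x,y)+a]\ge7/8$ for each pair.

*Proof.* Suppose that $h\ge0$ is symmetric, $h(x,x)=|x|$, and $h(x,z)\ge\min\{h(x,y),h(y,z)\}$. Take one segment $[0,|x|]$ for each point, and glue the segments along initial pieces of length $h(x,y)$. Their endpoints carry the tree pseudometric $d_T=|x|+|y|-2h(x,y)$. It suffices to arrange that $h(x,y)\le(x|y)$ always, and that $h(x,y)\ge(x|y)-a/2$ with probability at least $7/8$.

*(a)* We may assume $\delta>0$. Fix $o\in X$. Set $q(x,x)=0$ and $q(x,y)=2^{-(x|y)/\delta}$ for $x\ne y$. This satisfies Frink's hypothesis. By Appendix D and Markov's inequality, there is a random ultrametric $u\ge q$ such that each pair satisfies $u\le32C\ln(2n)\,q$ with probability at least $7/8$. For $x\ne y$, take
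$$h(x,y)=\max\big\{0,\ \min\{|x|,|y|,-\delta\log_2u(x,y)\}\big\}.$$
Since $0\le(x|y)\le\min\{|x|,|y|\}$, this works for every $a\ge2\delta\log_2(32C\ln(2n))$.

*(b)* By rescaling, assume $\kappa=-1$. Fix $o\notin X$. Let $\omega_x\in\mathbb R^m$ be the unit direction from $o$ to $x$, and put $\vartheta=|\omega_x-\omega_y|/2$. The law of cosines reads
$$\cosh d(x,y)=(1-\vartheta^2)\cosh(|x|-|y|)+\vartheta^2\cosh(|x|+|y|).$$
Thus $e^{d(x,y)}$ lies between $1/2$ and $4$ times $\max\{e^{||x|-|y||},\vartheta^2e^{|x|+|y|}\}$. It follows that $(x|y)$ is within $\ln2$ of $\min\{|x|,|y|,-\ln\vartheta\}$.

Shift the dyadic cubes of side at most $1$ by a uniform vector in $[0,1)^m$. Let $u(x,y)$ be the infimum of the diameters of cubes containing both $\omega_x/2$ and $\omega_y/2$, capped at $1$. Then $u$ satisfies the ultrametric inequality, and $u\ge\vartheta$. The grid of side $t$ separates the pair with probability at most $\sqrt m\,\vartheta/t$. Hence $u\le16m\vartheta$ with probability at least $7/8$. For $x\neq y$, take
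$$h(x,y)=\max\big\{0,\ \min\{|x|,|y|,-\ln u(x,y)\}-\ln2\big\}.$$
This works for every $a\ge2\ln(64m)$. ∎

Now take $\nu$ from Lemma D.1 for $(X,d)$. Let $Z_T=(e^{-2d_T(x,y)})$, and define
$$Y=\{x\in X:(Z_T\nu)_x\ge e^{-2a}/2\}.$$
Fix $x$, and give each $y$ the weight $\nu_ye^{-2d(x,y)}$. The total weight is at least $1$. In expectation, at most one eighth of it lies on points with $d_T(x,y)>d(x,y)+a$. Markov's inequality gives $\Pr[x\in Y]\ge3/4$.

The matrix $Z_T$ is positive semidefinite by (E.4). Also $\nu^\top Z_T\nu\le P(X)$, because $d_T\ge d$. For every distribution $p$ on $Y$,
$$e^{-4a}/4\le(p^\top Z_T\nu)^2\le(p^\top Z_Tp)\,P(X).$$
Thus $P(Y,d_T)\le4e^{4a}P(X)$.

Draw $T$, and then draw $f$ from a sampler of mass $W=576e^{4a}P(X)$ for $e^{-d_T}$ on $Y$, which exists by Lemma E.3. Extend $f$ by zero to $X$. Then
$$G(x,y):=W\,\mathbb E[f(x)f(y)]=\mathbb E\big[\mathbf 1_{x,y\in Y}\,e^{-d_T(x,y)}\big]$$
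lies between $\frac38e^{-a}e^{-d(x,y)}$ and $e^{-d(x,y)}$, by a union bound.

Since $f(x)f(y)\le e^{-d(x,y)}\le e^{a+1}G(x,y)$, the function $e^{-(a+1)/2}f$ is a sampler of mass $e^{a+1}W$ for $G$. Lemma D.2 with $\varepsilon=1$ gives a code that realizes $d$ with error $a+2$, using $O(e^{5a}P(X)\ln(2n))$ neurons. The lower bound is Proposition 2.3. ∎

### E.5. Proof of Proposition 4.6

Let $m=r^3$ and $\rho=e^{-1/r^2}$. Tensor products of the vectors $(1,0)$ and $(\rho,\sqrt{1-\rho^2})$ realize $X$ exactly.

Two independent samples from any distribution differ in each coordinate with probability at most $1/2$. Hence $\mathbb Ed\le r/2$, and Jensen's inequality gives $P(X)\le e^r$.

From now on, use the uniform measure. Let $A\subset X$ have measure at least $e^{-2r}$, and let $h$ be the Hamming distance to $A$. McDiarmid's lower tail bound gives $\mathbb Eh\le\sqrt{mr}=r^2$. The upper tail bound then shows that the antipodal image of $A$ contains a point with $h\le2r^2$. So $A$ contains points $x,y$ with $d(x,y)\ge r-2$.

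Consider a code with error $\varepsilon$, and set $t^2=e^{\varepsilon+2-r}$. Since $\lambda_i(x)\lambda_i(y)\le e^{\varepsilon-d(x,y)}$, each set $\{\lambda_i>t\}$ has measure less than $e^{-2r}$. Also $\lambda_i^2\le e^\varepsilon$. Therefore
$$\mathbb E\lambda_i^2\le e^{\varepsilon-2r}+t\,\mathbb E\lambda_i .$$
For independent uniform $x,y$,
$$\sum_i(\mathbb E\lambda_i)^2=\mathbb E\langle\lambda(x),\lambda(y)\rangle\le e^\varepsilon\Big(\frac{1+\rho}2\Big)^m\le e^{\varepsilon+1-r/2}.$$
Summing over neurons and applying Cauchy–Schwarz,
$$e^{-\varepsilon}\le Ne^{\varepsilon-2r}+\big(Ne^{2\varepsilon+3-3r/2}\big)^{1/2}.$$
One of the two terms is at least $e^{-\varepsilon}/2$. In either case $N\ge e^{3r/2-4\varepsilon-5}$. ∎
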